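# A Short Small-Gain Proof of Convergence for the Robust Compressed Push-Pull Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao, Li, Pu and Chang showed that the robust compressed push-pull method (RCPP) converges over directed networks under compressors with both relative and absolute errors. The rate is $\mathcal O(1/K)$ for smooth nonconvex objectives and linear under the Polyak-Łojasiewicz (PL) condition. We give a short proof of both results. The decision variables and the gradient trackers obey the same compressed gossip recursion, so one input-output estimate, used twice, replaces the original system of four inequalities and its Lyapunov function. The original theorems are recovered with their stated constants, and larger step-sizes are allowed.

## I. Introduction

Consider $n$ agents who communicate over a directed network in order to solve
$$\min_{\mathbf x\in\mathbb R^p} f(\mathbf x):=\frac1n\sum_{i=1}^n f_i(\mathbf x),\tag{1}$$
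where $f_i$ is smooth, possibly nonconvex, and private to agent $i$.

Gradient tracking [3], [4] solves such problems with constant step-sizes, and the Push-Pull/AB method [5], [6] does so without doubly stochastic weights. Messages can be shortened by compression. Relative errors are handled by compressing differences [7]–[9], and absolute errors by rescaling the compressor [10]. Liao, Li, Pu and Chang [1] combined these devices in RCPP and proved the two rates above. The PL case appeared first in [2].

The proof in [1], [2] is the only one we know. It derives four coupled error recursions one at a time, combines them with tuned weights, and bounds each cross term. Related results for undirected or weight-balanced networks also use Lyapunov functions with several terms [11]–[13].

In this paper, we view RCPP as two copies of one linear gossip scheme with compression, connected in a feedback loop. We show that both the *disagreement* and the *increments* of this scheme are bounded by its input in a weighted square-sum norm. The increments of the first copy control the input of the second, so the loop closes in one scalar inequality. The compression errors of the two copies never have to be compared.

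Several ingredients are borrowed. Small-gain analysis of gradient tracking with exponential weights is due to Nedić, Olshevsky and Shi [4], and square-sum estimates appear in [3]. Scutari and Sun [14] treat consensus and tracking as instances of one perturbed protocol, without compression. Compressed gossip is analyzed as a separate module in [7] and, on digraphs, in [15]. Norms adapted to the mixing matrices come from [6], [8]. The convexity estimate for the reference point and the descent step are standard and also occur in [1]. All of these estimates are proved below.

The contributions are as follows.

- We prove a gain bound for compressed gossip with an arbitrary input (Lemma 2). Both convergence rates follow from it through one inequality (Lemma 3).
- We recover Theorems 1 and 2 of [1] on their whole parameter range and with their constants (Corollary 1).
- We remove the constraint between the two consensus step-sizes and improve the dependence of the step-size on the compressor.

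Table I compares the two analyses.

**Table I.** The last row is for a fixed network, $C\ge1$ and $\alpha_x=\alpha_y=1/r$.

| | [1] | this paper |
|---|---|---|
| consensus and compression recursions derived | 4 | 2 |
| Lyapunov function | five terms | none |
| upper bounds on step-sizes | 13 | 6 |
| $\gamma_x$ constrained by $\gamma_y$ | yes | no |
| order of admissible $L\hat\lambda$ | $\delta^2/C^{2.5}$ | $\delta/\sqrt C$ |

Section II lists the assumptions and Section III describes the method. Section IV states the results, Section V gives an example, and Section VI concludes. The proofs are in the Appendix.

**Notation.** Row $i$ of $\mathbf X,\mathbf Y\in\mathbb R^{n\times p}$ belongs to agent $i$. Gradients are rows, and $\nabla\mathbf F(\mathbf X)$ has rows $\nabla f_i(\mathbf x_i)$. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\mathbf 1$ is the all-ones column. The digraph of a nonnegative matrix $\mathbf W$ has an edge $j\to i$ when $W_{ij}>0$. An upper bound with a zero denominator is read as $+\infty$.

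## II. Problem Formulation

### A. Communication graphs and objective functions

**Assumption 1.** The matrix $\mathbf R$ is row stochastic and $\mathbf C$ is column stochastic. The digraphs of $\mathbf R$ and $\mathbf C^\top$ have spanning trees with a common root.

**Remark 1.** We use the following consequences of Perron-Frobenius theory (see, e.g., [6]). The eigenvalue $1$ of $\mathbf R$ and of $\mathbf C$ is algebraically simple. There are nonnegative vectors $\mathbf u_R,\mathbf u_C$, each with entry sum $n$, such that $\mathbf u_R^\top\mathbf R=\mathbf u_R^\top$, $\mathbf C\mathbf u_C=\mathbf u_C$ and $\mathbf u_R^\top\mathbf u_C>0$.

**Assumption 2.** Every $\nabla f_i$ is $L$-Lipschitz with $L>0$, and $f^*:=\inf f>-\infty$.

**Assumption 3.** For some $\mu>0$ and all $\mathbf x$, $\|\nabla f(\mathbf x)\|^2\ge2\mu(f(\mathbf x)-f^*)$.

### B. The compression assumption

**Assumption 4.** There are $C,\sigma,\sigma_r\ge0$, $r>0$ and $\delta\in(0,1]$ such that, for all $\mathbf V\in\mathbb R^{n\times p}$,
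$$\mathbb E\|\mathcal C(\mathbf V)-\mathbf V\|^2\le C\|\mathbf V\|^2+\sigma^2,\qquad \mathbb E\|\mathcal C(\mathbf V)/r-\mathbf V\|^2\le(1-\delta)\|\mathbf V\|^2+\sigma_r^2 .$$
Each call of $\mathcal C$ satisfies these bounds conditionally on everything computed before it.

The constants refer to the whole matrix, which is how they are used in [1, Appendix D]. If they are given per agent, then $\sigma^2$ and $\sigma_r^2$ must be multiplied by $n$. Section V shows that this convention is necessary for the bound stated in [1].

## III. The Robust Compressed Push-Pull Method

### A. Compressed gossip with an input

Fix $\mathbf W\in\{\mathbf R,\mathbf C\}$, $\alpha\in(0,1/r]$, $\gamma>0$ and deterministic scales $s_k>0$. Start from a deterministic $\mathbf Z^0$ and $\mathbf H^0=\mathbf 0$. Given an input $\mathbf U^k$ that is determined before the $k$-th compression, set
$$\begin{aligned}
\mathbf D^k&=\mathbf Z^k+\mathbf U^k-\mathbf H^k, & \mathbf Q^k&=s_k\,\mathcal C(\mathbf D^k/s_k),\\
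\mathbf H^{k+1}&=\mathbf H^k+\alpha\mathbf Q^k, & \mathbf Z^{k+1}&=\mathbf Z^k+\mathbf U^k-\gamma(\mathbf I-\mathbf W)(\mathbf H^k+\mathbf Q^k).
\end{aligned}\tag{2}$$
Assumption 4 gives
$$\begin{aligned}
\mathbb E\|\mathbf Q^k-\mathbf D^k\|^2&\le C\,\mathbb E\|\mathbf D^k\|^2+\sigma^2s_k^2,\\
\mathbb E\|\mathbf Q^k/r-\mathbf D^k\|^2&\le(1-\delta)\,\mathbb E\|\mathbf D^k\|^2+\sigma_r^2s_k^2 .
\end{aligned}\tag{3}$$

### B. RCPP as two gossip recursions

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_i\ge0$, and let $\mathbf Y^0=\nabla\mathbf F(\mathbf X^0)$. An iteration of RCPP performs one step of (2) for $\mathbf X$ and then one for $\mathbf Y$, with
$$\begin{aligned}
(\mathbf Z,\mathbf W,\alpha,\gamma)&=(\mathbf X,\mathbf R,\alpha_x,\gamma_x), & \mathbf U_x^k&=-\Lambda\mathbf Y^k,\\
(\mathbf Z,\mathbf W,\alpha,\gamma)&=(\mathbf Y,\mathbf C,\alpha_y,\gamma_y), & \mathbf U_y^k&=\nabla\mathbf F(\mathbf X^{k+1})-\nabla\mathbf F(\mathbf X^k).
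\end{aligned}$$
This is Algorithm 1 of [1]. Its additional variables only store products such as $\mathbf W\mathbf H^k$. By induction, (3) and Assumption 2 show that all variables have finite second moments.

Put $\overline{\mathbf X}^k=\frac1n\mathbf u_R^\top\mathbf X^k$ and $\overline{\mathbf Y}^k=\frac1n\mathbf 1^\top\mathbf Y^k$. Since $\mathbf u_R^\top(\mathbf I-\mathbf R)=\mathbf 1^\top(\mathbf I-\mathbf C)=\mathbf 0$,
$$\overline{\mathbf X}^{k+1}=\overline{\mathbf X}^k-\tfrac1n\mathbf u_R^\top\Lambda\mathbf Y^k,\qquad \overline{\mathbf Y}^k=\tfrac1n\mathbf 1^\top\nabla\mathbf F(\mathbf X^k).\tag{4}$$

## IV. Convergence Analysis

Let $\Pi_R=\mathbf I-\mathbf 1\mathbf u_R^\top/n$ and $\Pi_C=\mathbf I-\mathbf u_C\mathbf 1^\top/n$. When $\mathbf W$ stands for either matrix, we write $\Pi$ and $\mathbf u$ without subscripts. The projection $\Pi$ commutes with $\mathbf W$, and $\Pi(\mathbf I-\mathbf W)=\mathbf I-\mathbf W$. We also write $\mathbf W_\gamma=\mathbf I-\gamma(\mathbf I-\mathbf W)$ and $\eta=\alpha r\delta\in(0,1]$, with $\eta_x,\eta_y$ for the two copies.

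Let $\hat\lambda=\max_i\lambda_i>0$ and $\bar\lambda=\frac1n\mathbf u_R^\top\Lambda\mathbf u_C$. As in [1], we assume throughout that $\alpha_x,\alpha_y\in(0,1/r]$ and that $\bar\lambda\ge M\hat\lambda$ for some $M>0$. Set $\omega=\|\mathbf u_R\|/(nM)$. Then
$$\bar\lambda\le\hat\lambda\|\mathbf u_R\|\|\mathbf u_C\|/n,\qquad\text{and hence}\qquad \omega\|\mathbf u_C\|\ge1.\tag{5}$$

We measure whole trajectories rather than single steps. For a horizon $K\ge1$ and a weight $\rho\in(0,1]$, define
$$[\![\mathbf A]\!]=\Big(\sum_{k=0}^{K-1}\rho^{-k}\,\mathbb E\|\mathbf A^k\|^2\Big)^{1/2},\qquad S=\sum_{k=0}^{K-1}\rho^{-k}s_k^2 .$$
This is an $L^2$ norm, so it obeys the triangle inequality. We write $[\![\cdot]\!]_W$ when $\|\cdot\|$ is replaced by the norm $\|\cdot\|_W$ below.

### A. Key auxiliary results

**Lemma 1.** Under Assumption 1, for each $\mathbf W\in\{\mathbf R,\mathbf C\}$ there are a norm $\|\cdot\|_W$ on $\mathbb R^{n\times p}$ and constants $\theta\in(0,1]$, $\kappa\ge1$ such that, for all $\mathbf V$ and all $\gamma\in[0,\frac12]$,
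$$\|\mathbf V\|\le\|\mathbf V\|_W\le\kappa\|\mathbf V\|,\quad \|\Pi\mathbf W\mathbf V\|_W\le\|\mathbf V\|_W,\quad \|\Pi\mathbf W_\gamma\mathbf V\|_W\le(1-\theta\gamma)\|\mathbf V\|_W.\tag{6}$$
Every norm with these properties also satisfies
$$\|(\mathbf I-\mathbf W)\mathbf V\|_W\le2\|\Pi\mathbf V\|_W\le2\kappa\|\mathbf V\|,\qquad\|\mathbf u\|\le2\kappa\sqrt n.\tag{7}$$

*Proof.* See Appendix B. ∎

From now on, fix *any* two norms satisfying (6), with constants $\theta_R,\kappa_R$ and $\theta_C,\kappa_C$. The norms in which the theorems of [1] are stated qualify, with $\kappa_R=\delta_{R,2}$ and $\kappa_C=\delta_{C,2}$ in the notation of that paper. Define
$$\mathbf g^k=\nabla f(\overline{\mathbf X}^k),\quad\Omega_o^k=\mathbb Ef(\overline{\mathbf X}^k)-f^*,\quad\Omega_c^k=\mathbb E\|\Pi_R\mathbf X^k\|_R^2,\quad\Omega_g^k=\mathbb E\|\Pi_C\mathbf Y^k\|_C^2 .$$

The next lemma is the only place where the compressor is analyzed. It does not involve the objective function.

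**Lemma 2.** Let Assumptions 1 and 4 hold, and run (2) with a square-integrable input and
$$\gamma\le\min\Big\{\frac12,\ \frac{\theta\eta}{400\,\kappa\sqrt C}\Big\}.\tag{8}$$
Let $1-\frac12\min\{\theta\gamma,\eta\}\le\rho\le1$, and write $\Delta\mathbf Z^k=\mathbf Z^{k+1}-\mathbf Z^k$. Then
$$[\![\Pi\mathbf Z]\!]_W\le\frac{3\kappa}{\theta\gamma}[\![\mathbf U]\!]+b_z,\qquad[\![\Delta\mathbf Z]\!]\le\frac{7\kappa}{\theta}[\![\mathbf U]\!]+2\gamma b_z,\tag{9}$$
where, with $h^2=\min\{\|\mathbf Z^0\|^2,\mathbb E\|\mathbf Z^0+\mathbf U^0\|^2\}$,
$$b_z^2=\frac{2\|\Pi\mathbf Z^0\|_W^2}{\theta\gamma}+\frac{250\,\kappa^2m^2}{\theta^2},\qquad m^2=\sigma^2S+\frac C\eta\big(h^2+\alpha r\sigma_r^2S\big).\tag{10}$$

*Proof.* See Appendix C. ∎

**Remark 2.** The gain from the input to the increments in (9) has no factor $1/\gamma$. This is why $\gamma_x$ and $\gamma_y$ enter the next condition through a minimum rather than a product.

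For RCPP we require (8) for both copies, together with
$$L\hat\lambda\|\mathbf u_C\|\le\frac{\theta_R}{18\,\kappa_R}\min\Big\{\sqrt n\,\gamma_x,\ \frac{\theta_C\gamma_y}{14\,\omega\kappa_C}\Big\}.\tag{11}$$
Let $b_x,b_y$ be the values of $b_z$ for the two copies, and set
$$\rho_0=1-\tfrac12\min\{\theta_R\gamma_x,\theta_C\gamma_y,\eta_x,\eta_y\},\qquad b=L\Big(\frac1{\sqrt n}+\frac{6\omega\kappa_C\gamma_x}{\theta_C\gamma_y}\Big)b_x+\omega b_y .$$

**Lemma 3.** Let Assumptions 1, 2, 4 and conditions (8), (11) hold, and let $\rho\in[\rho_0,1]$. Then $\varepsilon:=\frac L{\sqrt n}[\![\Pi_R\mathbf X]\!]_R+\omega[\![\Pi_C\mathbf Y]\!]_C$ satisfies
$$\varepsilon^2\le\tfrac12[\![\mathbf g]\!]^2+\tfrac{16}7b^2,\tag{12}$$
and
$$\rho^{1-K}\Omega_o^K+\frac{\bar\lambda}4[\![\mathbf g]\!]^2\le\Omega_o^0+(1-\rho)\sum_{k=0}^{K-1}\rho^{-k}\Omega_o^k+\frac87\bar\lambda b^2.\tag{13}$$

*Proof.* See Appendix D. ∎

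### B. General nonconvex case: sublinear convergence

**Theorem 1.** Let Assumptions 1, 2, 4 and conditions (8), (11) hold, and let $\tilde c=\sum_{k\ge0}s_k^2<\infty$. Then, with $b$ evaluated at $S=\tilde c$, for every $K\ge1$,
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(\overline{\mathbf X}^k)\|^2\le\frac{4\Omega_o^0}{\bar\lambda K}+\frac{32\,b^2}{7K}.$$

*Proof.* See Appendix E. ∎

**Remark 3.** Fix the network and $M$, and let $C\ge1$ and $\alpha_x=\alpha_y=1/r$. Then $\gamma_x$, $\gamma_y$ and $L\hat\lambda$ may all be of order $\delta/\sqrt C$. In [1, Remark 4], $L\hat\lambda$ is of order $\delta^2/C^{2.5}$.

### C. PL condition: linear convergence

**Theorem 2.** Let Assumptions 1–4 and conditions (8), (11) hold. Let $s_k^2\le c_0c^k$ with $\max\{\rho_0,1-\mu\bar\lambda/2\}<c<1$. Then $\Omega_o^k$, $\Omega_c^k$ and $\Omega_g^k$ are all $\mathcal O(c^k)$.

*Proof.* See Appendix E. ∎

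### D. Recovering the original statements

It remains to compare constants. Following [1], put
$$e_1=2\kappa_C^2(1+18C),\quad e_2=108C+112,\quad E=\frac{\|\mathbf u_R\|\|\mathbf u_C\|}{n^2M},\quad\beta=\frac{\theta_R\gamma_x}8,$$
$$A=\frac{\theta_C\gamma_y\theta_R}{108e_1\gamma_x},\qquad B=\frac{L^2\eta_x\theta_R}{1296\gamma_x},\qquad D=\frac{e_1\eta_y}{e_2}A .$$
The step-size hypotheses of [1, Theorems 1 and 2] include the five bounds below. In the third we used $E/\omega^2=M\|\mathbf u_C\|/\|\mathbf u_R\|$.
$$\begin{gathered}
\text{(a) }L\hat\lambda\|\mathbf u_C\|\le\frac{\theta_R\gamma_x}{2\kappa_R(1-\theta_R\gamma_x)\sqrt{96E}},\qquad
\text{(b) }\gamma_x\le\frac{\theta_R\eta_x}{432\,\kappa_R\sqrt{2C}},\\
\text{(c) }\gamma_x\le\frac{\sqrt E\,\theta_C\gamma_y}{\omega\sqrt{108e_1}},\qquad
\text{(d) }\gamma_y\le\frac{\theta_Ce_2}{432e_1},\qquad
\text{(e) }\gamma_y\le\frac{\theta_C\eta_y^2}{432e_2C}.
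\end{gathered}\tag{14}$$
Finally, let
$$\begin{aligned}
V^0&=L^2\Omega_c^0+A\Omega_g^0+B\|\mathbf X^0-\Lambda\mathbf Y^0\|^2+D\|\mathbf Y^0\|^2,\qquad\Omega^0=\Omega_o^0+\frac{EM\hat\lambda}\beta V^0,\\
\zeta_0&=18\sigma^2\Big(\frac{L^2\kappa_R^2}{\theta_R}+\frac{A\kappa_C^2}{\theta_C}\Big)+2r\sigma_r^2(B\alpha_x+D\alpha_y).
\end{aligned}$$
Here $\Omega^0$ is exactly the constant of [1]. The constant $\zeta_0$ of [1] is the one above plus further nonnegative terms. The next result therefore contains both theorems of [1].

**Corollary 1.** Let Assumptions 1, 2, 4 and (14) hold.

(i) If $s_k^2=a_0a^k$ with $a\in(0,1)$, and $\tilde c=a_0/(1-a)$, then
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(\overline{\mathbf X}^k)\|^2\le\frac{4\Omega^0}{M\hat\lambda K}+\frac{4E\tilde c\,\zeta_0}{\beta K}.\tag{15}$$

(ii) If Assumption 3 also holds and $s_k^2=c_0c^k$ with $c\in(\tilde\rho,1)$, then $\Omega_o^k$ and $\Omega_c^k$ are $\mathcal O(c^k)$. Here
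$$\tilde\rho=1-\min\Big\{\frac{M\hat\lambda\mu}2,\frac{\theta_R\gamma_x}{16},\frac{\theta_C\gamma_y}8,\frac{\eta_x}4,\frac{\eta_y}{16}\Big\}.$$

*Proof.* See Appendix F. ∎

## V. An Example

We show that the bound (15), with either version of $\zeta_0$, would be false if $\sigma^2$ were read as a per-agent constant.

Take $p=1$, $\mathbf R=\mathbf C=\mathbf 1\mathbf 1^\top/n$, $\Lambda=\lambda\mathbf I$, $\mathbf X^0=\mathbf 0$, and $f_i=f$ with $f'(x)=x+|x|/2$. Let agent $i$ compress by adding $\sigma\xi_i$, where $\sigma>0$ and the $\xi_i$ are fresh independent uniform signs. We may take $C=0$ and $\theta=\kappa=M=r=\delta=1$. Then $E=1/n$ and $\Omega^0=0$, and the step-size conditions of [1] do not depend on $n$. With per-agent constants, the right side of (15) would be $\mathcal O(1/n)$.

Let $\boldsymbol\xi$ be the signs of the first call and $\bar\xi$ their mean. Then $\mathbf X^1=-\gamma_xs_0\sigma(\boldsymbol\xi-\bar\xi\mathbf 1)$. Since $|\xi_i-\bar\xi|=1-\xi_i\bar\xi$, relation (4) gives
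$$f'(\overline{\mathbf X}^2)=-\tfrac14\lambda\gamma_xs_0\sigma(1-\bar\xi^2).$$
As $\mathbb E\bar\xi^2=1/n$, the left side of (15) with $K=3$ does not tend to zero as $n\to\infty$.

## VI. Conclusions

Both convergence theorems for RCPP follow from one gain bound for compressed gossip and the usual descent inequality. The weight $\rho=1$ gives the nonconvex rate, and a weight $\rho<1$ gives the linear rate. The argument recovers the bounds of [1] and applies to a larger set of step-sizes.

## Appendix

### A. A supplementary lemma

Let $[\![\mathbf B]\!]'$ denote $[\![\mathbf B]\!]$ with the last term, $k=K-1$, omitted.

**Lemma 4.** Let $0<t\le\rho$ and $v\ge0$. Suppose that two square-integrable sequences satisfy, in some norm and for all $k$,
$$\mathbb E\|\mathbf A^{k+1}-\mathbf B^k\|^2\le(\rho-t)\,\mathbb E\|\mathbf A^k\|^2+vs_k^2 .$$
Then, in the same norm, $[\![\mathbf A]\!]\le\frac2t[\![\mathbf B]\!]'+\sqrt{(\mathbb E\|\mathbf A^0\|^2+vS)/t}$.

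*Proof.* Squaring the reverse triangle inequality gives
$$\|\mathbf A^{k+1}\|^2\le\|\mathbf A^{k+1}-\mathbf B^k\|^2+2\|\mathbf A^{k+1}\|\|\mathbf B^k\|.$$
Take expectations, multiply by $\rho^{-k}$ and sum over $0\le k\le K-2$. With $x=[\![\mathbf A]\!]$ and $y=[\![\mathbf B]\!]'$, the Cauchy-Schwarz inequality and $\rho\le1$ yield
$$\rho\big(x^2-\mathbb E\|\mathbf A^0\|^2\big)\le(\rho-t)x^2+vS+2xy .$$
Thus $tx^2\le q+2xy$ with $q=\mathbb E\|\mathbf A^0\|^2+vS$. Hence $x\le(y+\sqrt{y^2+tq})/t\le2y/t+\sqrt{q/t}$. ∎

### B. Proof of Lemma 1

Let $\mathbf T=\Pi\mathbf W_{1/2}$. Its nonzero eigenvalues have the form $(1+z)/2$ with $|z|\le1$ and $z\ne1$. So its spectral radius is less than $1-\theta/2$ for some $\theta\in(0,1]$. Define
$$\|\mathbf V\|_W=\|\mathbf V-\Pi\mathbf V\|+\sup_{i,j\ge0}\,(1-\theta/2)^{-j}\,\|\mathbf W^i\mathbf T^j\Pi\mathbf V\|.$$
The powers of $\mathbf W$ are stochastic, hence bounded, so $\|\mathbf V\|_W\le\kappa\|\mathbf V\|$ for some $\kappa$. The term $i=j=0$ gives $\|\mathbf V\|_W\ge\|\mathbf V\|$. In this norm $\Pi$ has operator norm at most $1$. Shifting $i$ or $j$ shows that $\Pi\mathbf W$ and $\mathbf T$ have operator norms at most $1$ and $1-\theta/2$. Since $\Pi\mathbf W_\gamma=(1-2\gamma)\Pi+2\gamma\mathbf T$, (6) follows.

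Now take any norm satisfying (6). The case $\gamma=0$ gives $\|\Pi\mathbf V\|_W\le\|\mathbf V\|_W$. The first part of (7) then follows from $\mathbf I-\mathbf W=\Pi-\Pi\mathbf W\Pi$. For the second, the rank-one matrix $\mathbf I-\Pi$ has spectral norm $\|\mathbf u\|/\sqrt n$, while $\|(\mathbf I-\Pi)\mathbf V\|\le2\|\mathbf V\|_W\le2\kappa\|\mathbf V\|$. ∎

### C. Proof of Lemma 2

Let $\mathbf N^k=\mathbf Q^k-\mathbf D^k$ be the compression error. Then (2) reads
$$\Delta\mathbf Z^k=\mathbf U^k-\mathbf G^k,\qquad\mathbf G^k:=\gamma(\mathbf I-\mathbf W)(\mathbf Z^k+\mathbf U^k+\mathbf N^k).$$
Put $\tau=\theta\gamma\le\frac12$, $u=[\![\mathbf U]\!]$, $\nu=[\![\mathbf N]\!]$ and $p_0=\|\Pi\mathbf Z^0\|_W/\sqrt\tau$. Note that $\rho\ge\frac34$. We bound the single quantity
$$w=[\![\Pi\mathbf Z]\!]_W+\kappa(u+\nu).$$
By (7), $[\![\mathbf G]\!]\le2\gamma w$.

*1) Disagreement.* We have
$$\Pi\mathbf Z^{k+1}=\Pi\mathbf W_\gamma\,\Pi\mathbf Z^k+\big[\Pi\mathbf W_\gamma\mathbf U^k-\gamma(\mathbf I-\mathbf W)\mathbf N^k\big],$$
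and $(1-\tau)^2\le1-\frac32\tau\le\rho-\tau$. Apply Lemma 4 in the norm $\|\cdot\|_W$, with the bracket as $\mathbf B^k$, $t=\tau$ and $v=0$. By (6) and (7), this gives $[\![\Pi\mathbf Z]\!]_W\le\frac{2\kappa}\tau(u+2\gamma\nu)+p_0$. Since $\tau\le\frac12$ and $\theta\le1$,
$$w\le\frac{5\kappa}{2\tau}u+\frac{5\kappa}\theta\nu+p_0.\tag{16}$$

*2) Compression error.* We have
$$\mathbf D^{k+1}=(\mathbf D^k-\alpha\mathbf Q^k)+\big[\mathbf U^{k+1}-\mathbf G^k\big].$$
The first term equals $(1-\alpha r)\mathbf D^k+\alpha r(\mathbf D^k-\mathbf Q^k/r)$. By convexity and (3),
$$\mathbb E\|\mathbf D^k-\alpha\mathbf Q^k\|^2\le(1-\eta)\,\mathbb E\|\mathbf D^k\|^2+\alpha r\sigma_r^2s_k^2 .$$
As $1-\eta\le\rho-\eta/2$, Lemma 4 applies with $t=\eta/2$ and the bracket as $\mathbf B^k$. Here $[\![\mathbf B]\!]'\le u+2\gamma w$ because $\rho\le1$, and $\mathbb E\|\mathbf D^0\|^2\le(h+u)^2$. Using $\sqrt{2/\eta}\le2/\eta$, we get
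$$[\![\mathbf D]\!]\le\frac4\eta(u+2\gamma w)+\frac2\eta u+\sqrt{\frac2\eta\big(h^2+\alpha r\sigma_r^2S\big)} .$$
By (3), $\nu\le\sqrt C\,[\![\mathbf D]\!]+\sigma\sqrt S$. The Cauchy-Schwarz inequality then gives
$$\nu\le\frac{\sqrt C}\eta(6u+8\gamma w)+\sqrt3\,m.\tag{17}$$

*3) Combination.* Condition (8) gives $\frac{5\kappa}\theta\cdot\frac{\sqrt C}\eta\le\frac1{80\gamma}$. Insert (17) into (16) and use $1/\gamma\le\kappa/\tau$:
$$w\le\Big(\frac52+\frac3{40}\Big)\frac\kappa\tau u+\frac w{10}+\Big(p_0+\frac{5\sqrt3\,\kappa m}\theta\Big).$$
By Cauchy-Schwarz, the square of the last parenthesis is at most $(\frac12+\frac{75}{250})b_z^2\le(\frac9{10}b_z)^2$. Also $\frac52+\frac3{40}\le\frac9{10}\cdot3$. Since $w$ is finite,
$$w\le\frac{3\kappa}\tau u+b_z .$$
Both parts of (9) follow, because $[\![\Pi\mathbf Z]\!]_W\le w$, $[\![\Delta\mathbf Z]\!]\le u+2\gamma w$ and $\kappa/\theta\ge1$. ∎

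### D. Proof of Lemma 3

By (4) and Assumption 2,
$$\mathbf Y^k=\mathbf u_C\overline{\mathbf Y}^k+\Pi_C\mathbf Y^k,\qquad\|\overline{\mathbf Y}^k-\mathbf g^k\|\le\frac L{\sqrt n}\|\Pi_R\mathbf X^k\|.\tag{18}$$
Together with (5), this bounds the first input. Lemma 2 for $\mathbf X$ bounds the second:
$$[\![\mathbf U_x]\!]\le\hat\lambda\|\mathbf u_C\|\big([\![\mathbf g]\!]+\varepsilon\big),\qquad[\![\mathbf U_y]\!]\le L[\![\Delta\mathbf X]\!]\le\frac{7\kappa_R}{\theta_R}L[\![\mathbf U_x]\!]+2L\gamma_xb_x .$$
Now apply the first part of (9) to both copies, and then (11):
$$\varepsilon\le\Big(\frac{3\kappa_R}{\sqrt n\,\theta_R\gamma_x}+\frac{21\,\omega\kappa_R\kappa_C}{\theta_R\theta_C\gamma_y}\Big)L[\![\mathbf U_x]\!]+b\le\Big(\frac16+\frac1{12}\Big)\big([\![\mathbf g]\!]+\varepsilon\big)+b .$$
Thus $3\varepsilon\le[\![\mathbf g]\!]+4b$. By Cauchy-Schwarz, $9\varepsilon^2\le(2+7)\big(\frac12[\![\mathbf g]\!]^2+\frac{16}7b^2\big)$, which is (12).

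By (4) and (18), $\overline{\mathbf X}^{k+1}=\overline{\mathbf X}^k-\bar\lambda\mathbf v^k$, where
$$\mathbf v^k=\overline{\mathbf Y}^k+\frac1{n\bar\lambda}\mathbf u_R^\top\Lambda\Pi_C\mathbf Y^k .$$
Since $\|\mathbf u_R\|\hat\lambda/(n\bar\lambda)\le\omega$, we have $[\![\mathbf v-\mathbf g]\!]\le\varepsilon$. Relations (5), (7) and (11) give $L\bar\lambda\le\theta_R\gamma_x/9\le1$. Smoothness therefore yields
$$f(\overline{\mathbf X}^{k+1})-f(\overline{\mathbf X}^k)\le-\bar\lambda\langle\mathbf g^k,\mathbf v^k\rangle+\frac{\bar\lambda}2\|\mathbf v^k\|^2=\frac{\bar\lambda}2\big(\|\mathbf v^k-\mathbf g^k\|^2-\|\mathbf g^k\|^2\big).$$
Take expectations, multiply by $\rho^{-k}$ and sum over $k<K$:
$$\rho^{1-K}\Omega_o^K-\rho\,\Omega_o^0-(1-\rho)\sum_{k=0}^{K-1}\rho^{-k}\Omega_o^k\le\frac{\bar\lambda}2\big(\varepsilon^2-[\![\mathbf g]\!]^2\big).$$
Substituting (12) proves (13). ∎

### E. Proofs of Theorems 1 and 2

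Theorem 1 is (13) with $\rho=1$, since $\Omega_o^K\ge0$ and $b$ is nondecreasing in $S$.

For Theorem 2, fix $\rho$ with $\max\{\rho_0,1-\mu\bar\lambda/2\}<\rho<c$. Then $S$ and $b^2$ are $\mathcal O((c/\rho)^K)$. By Assumption 3, the middle term on the right of (13) is at most $\frac{1-\rho}{2\mu}[\![\mathbf g]\!]^2$, and $\frac{1-\rho}{2\mu}<\frac{\bar\lambda}4$. So $\rho^{1-K}\Omega_o^K$ and $[\![\mathbf g]\!]^2$ are $\mathcal O((c/\rho)^K)$. By (12), so is $\varepsilon^2$, and hence so are $\rho^{1-K}\Omega_c^{K-1}$ and $\rho^{1-K}\Omega_g^{K-1}$. Multiplying by $\rho^{K-1}$ finishes the proof. ∎

### F. Proof of Corollary 1

*1) Conditions (14) imply (8) and (11).* Since $e_2\le56e_1$, (d) gives $\gamma_y\le\frac17$. From $E=\omega\|\mathbf u_C\|/n$, (5) and (7), we get $E\ge1/n$ and $E/\omega^2\le\|\mathbf u_C\|^2/n\le4\kappa_C^2$. As $108e_1\ge(14\kappa_C)^2$, these facts and (c) give
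$$\frac{\gamma_x}{\sqrt E}\le\min\Big\{\sqrt n\,\gamma_x,\frac{\theta_C\gamma_y}{14\,\omega\kappa_C}\Big\},\qquad\gamma_x\le\frac{\gamma_y}7\le\frac1{49}.\tag{19}$$
Now (b) gives (8) for $\mathbf X$. The product of (d) and (e) gives $\gamma_y^2\le\theta_C^2\eta_y^2/(432^2e_1C)$, and hence (8) for $\mathbf Y$. Finally, $2\cdot\frac{48}{49}\sqrt{96}>18$, so (a) and (19) give (11).

Part (ii) now follows from Theorem 2, because $\tilde\rho\ge\max\{\rho_0,1-\mu\bar\lambda/2\}$.

*2) The constant in part (i).* By Theorem 1 and $\bar\lambda\ge M\hat\lambda$, it suffices to show that $\frac{32}7b^2\le\frac{4E}\beta(V^0+\tilde c\,\zeta_0)$ at $S=\tilde c$.

By (19), $b\le\frac{10}7L\sqrt E\,b_x+\omega b_y$. Using Cauchy-Schwarz with $\frac{100}{49}+1\le\frac72$, and then (c),
$$\frac{32}7b^2\le16\big(EL^2b_x^2+\omega^2b_y^2\big)\le\frac{4E}\beta\Big(L^2\,\frac{\theta_R\gamma_x}2b_x^2+A\,\frac{\theta_C\gamma_y}2b_y^2\Big).\tag{20}$$
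For either copy we have $125\gamma\le18$, so (10) gives
$$\frac{\theta\gamma}2b_z^2\le\|\Pi\mathbf Z^0\|_W^2+\frac{18\kappa^2\sigma^2}\theta\tilde c+\frac{125\gamma\kappa^2C}{\theta\eta}\big(h^2+\alpha r\sigma_r^2\tilde c\big).$$

- For $\mathbf X$, the last fraction is at most $B/L^2$ by (b), since $125\cdot1296\le2\cdot432^2$. Also $h\le\|\mathbf X^0-\Lambda\mathbf Y^0\|$.
- For $\mathbf Y$, it is at most $125\kappa_C^2\eta_y/(432e_2)\le D/A$ by (e). Also $h\le\|\mathbf Y^0\|$.

The last parenthesis in (20) is therefore at most $V^0+\tilde c\,\zeta_0$. ∎
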